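# Dirichlet Logistic Gaussian Processes Converge to a Power of the True Probabilities on Clipped and Repeated Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet logistic Gaussian process (DLGP) estimates the probabilities of the robustness levels of a stochastic system by fitting one input density per level. Test inputs, however, are often repeated or clipped to a range, and then they have no density. In this paper, we determine what the DLGP reports at such inputs. Suppose that the input distribution has a positive background density and also charges a point, a smooth interior submanifold, or a smooth part of the boundary. For every Matérn kernel, we show that the estimate there converges to the normalized γ-th power of the true probability vector, with an explicit γ > 1. The Dirichlet variance vanishes, so the rarest level is underestimated with growing confidence. We also prove inconsistency for the Gaussian kernel with half-normal hyper-priors. Both results cover the clipped input distribution on which the DLGP was first demonstrated.

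## 1 Introduction

Evaluating a safety-critical stochastic system requires the probabilities of its rare, poor outcomes. Oura and Ito [1] proposed the DLGP for this task. It divides the outcomes into levels, fits a logistic Gaussian process (LGP) to the inputs of each level, and uses the fitted densities as Dirichlet pseudo-counts. A conservativeness parameter subtracts posterior standard deviations from these counts to guard against overconfidence.

The convergence theorem in [1] assumes that the inputs have a density. Yet the experiment in [1] clips Gaussian draws to a square, which puts about one third of the inputs on its boundary. Repeating a nominal input and holding some coordinates fixed also produce singular input distributions. One may hope that the singularity, being shared by all levels, cancels when the counts are normalized. For kernel density estimates with a common bandwidth it does: their ratio is the Nadaraya–Watson estimator, which is consistent under every input distribution [2].

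The existing theory does not decide whether this happens for LGPs. Density-based pseudo-counts were introduced in [3], and the concentration theorem for a variant in [4] assumes absolutely continuous inputs. Posterior consistency and contraction results for logistic priors [5–9], including those in the supremum and Sobolev norms, also assume a true density. In [10], the authors showed that flexible densities can attain arbitrarily large likelihoods on a manifold while approaching any smooth distribution on it. That result concerns what the likelihood permits and does not identify what a given estimator selects. In [11], the authors obtained posterior rates for Gaussian mixtures when the data have a density in a thin tube around a manifold. We know of no earlier determination of the height of an LGP posterior on a singular component of the data.

In this paper, we compute that height to first order. Each LGP builds a thin ridge over the singular set. A level with more data builds a narrower ridge, so the height grows faster than the number of observations and does not cancel in the ratio.

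We make three contributions.

1. For a Matérn kernel of smoothness $\nu$ in dimension $d$ and a singular set of codimension $c$, we prove that the DLGP converges on that set to $\pi_l^\gamma/\sum_j\pi_j^\gamma$, where $\pi_l$ is the true probability of level $l$ and
$$\gamma=1+\max\Big\{\frac{c}{2\nu+d-c},\ \frac{c(c+q)}{q(2\nu+d+c)}\Big\}.\tag{1}$$
Here $q=2$ in the interior and $q=1$ on the boundary. No bounded choice of the conservativeness parameter changes the limit.
2. We find the asymptotics of the pseudo-counts for every $\nu>0$. They grow like $N^\gamma$ from $N$ observations, with an extra logarithmic factor when the two terms in (1) are equal.
3. We prove that learning the hyper-parameters as in [1] does not restore consistency.

Section 2 states the problem. Section 3 specifies the model and reduces its posterior to a variational problem. Section 4 proves the two theorems, and Section 5 evaluates them for the inputs of [1].

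**Notations.** We write $dx$ for Lebesgue measure, $\mathcal H^k$ for Hausdorff measure, and $H^s$ for the $L^2$ Sobolev spaces. On $\mathbb R^c$, we put $|v|_s^2=(2\pi)^{-c}\int|\xi|^{2s}|\hat v(\xi)|^2d\xi$. Constants $C$ may change from line to line.

## 2 Problem setup

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. We observe i.i.d. pairs $(x_i,l_i)$, $i\le N$. The input $x_i$ has distribution $\mu$, and the robustness level $l_i\in\{1,\dots,m\}$ satisfies $\Pr(l_i=l\mid x_i)=\pi_l(x_i)$. Let $N_l$ be the number of observations of level $l$.

Given a prior $\Pi$ on continuous functions $f$, put $p_f=e^f/\int_{\mathcal X}e^f$. The $l$-th LGP posterior is proportional to $\prod_{i:l_i=l}p_f(x_i)\,\Pi(df)$. It is well defined whether or not $\mu$ has a density. Let $p_{\mathrm E}(x|l)$ and $p_\sigma(x|l)$ be the posterior mean and standard deviation of $p_f(x)$. The DLGP [1] uses the pseudo-counts
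$$\hat\alpha_l(x;\lambda)=\max\{N_l\,(p_{\mathrm E}(x|l)-\lambda p_\sigma(x|l)),\,0\}$$
and reports $Dir(\hat{\boldsymbol\alpha}(x;\lambda)+\boldsymbol\alpha_{\rm prior})$, for a fixed positive vector $\boldsymbol\alpha_{\rm prior}$. We denote the mean and covariance of this distribution by $\hat{\boldsymbol\pi}_{\mathrm E}(x)$ and $\hat{\boldsymbol\pi}_{\mathrm V}(x)$.

**Problem 1.** Suppose that $\mu$ gives positive mass to a set $\Sigma$ of dimension less than $d$. Find the limit of $\hat{\boldsymbol\pi}_{\mathrm E}$ on $\Sigma$.

**Remark 1.** The set $\Sigma$ has no volume, but a fixed fraction of all tests is run there. At a repeated input, the empirical frequencies already estimate $\boldsymbol\pi$ at the rate $N^{-1/2}$.

## 3 Dirichlet Logistic Gaussian Process under Singular Inputs

### 3.1 Prior and Input Distribution

Except in Section 4.2, every level has the centered Matérn prior with covariance
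$$g(x,x')=\frac1{(2\pi)^d}\int\frac{e^{i\xi\cdot(x-x')}}{A(\kappa^2+|\xi|^2)^{s}}\,d\xi,\qquad s=\nu+\frac d2,$$
where $A,\kappa,\nu>0$ are fixed. Put $D=A^{1/2}(\kappa^2-\Delta)^{s/2}$. The reproducing kernel Hilbert space is $\mathbb H=H^s(\mathcal X)$, with norm $\|h\|_{\mathbb H}=\min\{\|DU\|_2:U|_{\mathcal X}=h\}$.

We assume the following for a relatively open set $O\subset\mathcal X$ and a $C^\infty$ submanifold $\Sigma$ that is relatively closed in $O$. Its dimension is $k=d-c$, with $c\ge1$.

- **(B1)** $\mu\ge b_0\,dx$ on $\mathcal X$ for some $b_0>0$, and $\inf_x\pi_l(x)>0$ for every $l$.
- **(B2)** On $O$, we have $\mu=b\,dx+w\,d\mathcal H^k|_\Sigma$. The functions $b$ and $\boldsymbol\pi$ are continuous on $O$, and $w$ is positive and continuous on $\Sigma$.
- **(B3)** Either $O$ lies in the interior of $\mathcal X$, in which case $q=2$, or $\Sigma=O\cap\partial\mathcal X$, in which case $c=q=1$.

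Outside $O$, only (B1) is required. In particular, $\mu$ may have other singular parts of any shape.

### 3.2 Variational Description of the Posterior

Fix a level $l$ with $N_l\geq1$. Put $\hat\mu=N^{-1}\sum_{i:l_i=l}\delta_{x_i}$, $\hat n=N_l/N$, and $\mu_l=\pi_l\mu$. For $h\in\mathbb H$, define $[h]=\min_{a\in\mathbb R}\|h-a\|_{\mathbb H}$ and
$$J(h)=\frac{[h]^2}{2N}+\int_{\mathcal X}e^h\,dx-\int h\,d\hat\mu,\qquad J_*=\inf J\le J(0)=|\mathcal X|.$$
Replacing the normalization by the term $\int e^h$ is a device of Silverman [12].

Every $h\in\mathbb H$ is Hölder continuous with constant $C[h]$. Hence it stays within $1$ of its maximum on a set of volume at least $(2+[h])^{-C}$, and
$$\sup\log p_h\le C\log(2+[h]).\tag{2}$$

**Lemma 1.** *Let $\eta>0$ and $N\ge N_\eta$. Whatever the data, the following event has posterior probability at least $1-C_\eta e^{-N\eta}$: there is $h\in\mathbb H$ with*
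$$\int_{\mathcal X}e^h=\hat n,\qquad J(h)\le J_*+6\eta,\qquad\|\log(\hat np_f)-h\|_\infty\le2\eta .$$

*Proof.* We follow the standard isoperimetric proof of Gaussian large deviations. Put
$$\mathcal L(f)=\min_a\Big\{\int e^{f+a}-\int(f+a)\,d\hat\mu\Big\}=\hat n-\int\log(\hat np_f)\,d\hat\mu .$$
The posterior is proportional to $e^{-N\mathcal L}\Pi$, and $\mathcal L$ is 2-Lipschitz in the supremum norm. The functional $J_0(h)=\|h\|_{\mathbb H}^2/(2N)+\mathcal L(h)$ has infimum $J_*$, and $J(\log(\hat np_h))\le J_0(h)$. Writing $\Delta(h)=J_0(h)-J_*$, we obtain from (2)
$$\|h\|_{\mathbb H}^2\le CN(\log N+\Delta(h)).\tag{3}$$

Let $p_\eta=\Pi(\|f\|_\infty\le\eta)>0$. The Cameron–Martin bound $\Pi(\|f-h\|_\infty\le\eta)\ge p_\eta e^{-\|h\|^2_{\mathbb H}/2}$ [13] gives
$$\int e^{-N\mathcal L}d\Pi\ge p_\eta e^{-N(J_*+2\eta)}.$$

Let $h_f$ be the element of least $\mathbb H$-norm with $\|f-h_f\|_\infty\le\eta$. Borell's inequality [13] gives $\Pi(\|h_f\|_{\mathbb H}>u)\le e^{-(u-u_0)^2/2}$ for $u\ge u_0$, where $u_0$ depends only on $p_\eta$. Thus $\Psi(f)=\frac12\|h_f\|^2_{\mathbb H}-(u_0+2)\|h_f\|_{\mathbb H}$ satisfies $\int e^{\Psi}d\Pi<\infty$.

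If $\Delta(h_f)>6\eta$ and $N$ is large, then (3) yields
$$N\mathcal L(f)+\Psi(f)\ge N\big(J_*+\tfrac56\Delta(h_f)-2\eta\big)\ge N(J_*+3\eta).$$
These $f$ therefore have posterior probability at most $C_\eta e^{-N\eta}$. For the other $f$, take $h=\log(\hat np_{h_f})$. ∎

## 4 Theoretical Analysis of the Pseudo-Counts

### 4.1 Limit under Matérn Kernels

Define
$$r=s-\frac c2=\nu+\frac k2,\qquad\tau=\max\Big\{1,\frac{r(c+q)}{q(r+c)}\Big\},\qquad\iota=\begin{cases}c/(2q)&r=q,\\0&r\ne q.\end{cases}$$
Then (1) reads $\gamma=1+\tau c/(2r)$.

**Theorem 1.** *Assume (B1)–(B3) and fix $\bar\lambda<\infty$. There is $C_0>0$, depending only on $A,\nu,d,c,q$, such that the following holds with probability one. As $N\to\infty$, in $\mu$-measure on $\Sigma$ and uniformly in $\lambda\in[0,\bar\lambda]$,*
$$\frac{\hat\alpha_l(x;\lambda)}{N^\gamma(\log N)^\iota}\to C_0\,b(x)^{1-\tau}\,w(x)^{\gamma+\tau-1}\,\pi_l(x)^\gamma .\tag{4}$$
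*Consequently, in the same sense,*
$$\hat\pi_{\mathrm E,l}(x)\to\frac{\pi_l(x)^\gamma}{\sum_j\pi_j(x)^\gamma},\qquad\hat{\boldsymbol\pi}_{\mathrm V}(x)\to\mathbf 0 .$$
*If $\Sigma$ is a single point, these are almost sure limits at that point.*

The proof rests on a problem for the cross-section of the ridge. Let $\Gamma=\mathbb R^c$ if $q=2$, and $\Gamma=[0,\infty)$ if $q=1$. Put $\phi(v)=e^v-1-v$ and
$$E_\varepsilon(v)=\frac12|v|_s^2+\varepsilon\int_\Gamma\phi(v)\,dt,\qquad G(\varepsilon)=\sup_{v\in H^s(\mathbb R^c)}\{v(0)-E_\varepsilon(v)\}.$$
We will use that $\phi$ is convex, $\phi(v)\ge|v|-1$, and $\phi(v)\ge\frac13\min\{v^2,|v|\}$.

**Lemma 2.** *Let $T=\log(1/\varepsilon)$. For a finite constant $C_*$,*
$$G(\varepsilon)=\tau T+\iota\log T+C_*+o(1)\qquad(\varepsilon\to0).$$
*Moreover, there is $\delta>0$ with the following property. For every $\eta>0$ and all small $\varepsilon$, the supremum is attained up to $\eta$ by functions $v_\varepsilon$ with $\|v_\varepsilon\|_2=O(\varepsilon^{-s/c+\delta})$.*

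*Proof.* Let $B=\Gamma\cap\{|t|\le1\}$ and $Z=\int_\Gamma e^{-|t|^q}dt$.

*Step 1: the case $r<q$.* The Fourier transform of $\delta_0-1_B/|B|$ is $O(\min\{1,|\xi|^q\})$. Since $0<r<q$, the Cauchy–Schwarz inequality shows that $v(0)$ exceeds the mean of $v$ over $B$ by at most $C|v|_s$. With Jensen's inequality, this gives $v(0)-\frac12E_\varepsilon(v)\le T+C$. Hence $G(\varepsilon)\le T+C$. Since $G\ge0$, only functions with $v(0)\ge E_\varepsilon(v)$ matter, and they satisfy $E_\varepsilon(v)=O(T)$.

Take such a $v$ and any $\varepsilon'<\varepsilon$, and write $T'=\log(1/\varepsilon')$. Put
$$R=\varepsilon^{-1/(2c)},\qquad\vartheta(t)=(1+|t/R|^2)^{-c},\qquad\zeta=\log\big(1+(\varepsilon/\varepsilon'-1)\vartheta\big).$$
For $j\ge1$, we have $|\nabla^j\zeta|\le C_j(R+|t|)^{-j}$ uniformly in $\varepsilon'$. Splitting $\nabla\zeta$ into dyadic shells gives $|\zeta|_s\le CR^{-r}$. Also,
$$\varepsilon'\phi(v+\zeta)=\varepsilon'\big[e^\zeta\phi(v)+\phi(\zeta)+(e^\zeta-1)v\big]\le\varepsilon\phi(v)+\varepsilon\vartheta\,(1+v^+).$$
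Since $v^+\le\sqrt{2\phi(v)}$, the last term has integral $O(\sqrt{\varepsilon R^cT})=o(1)$ over $\Gamma$. As $\zeta(0)=T'-T$, we obtain
$$(v+\zeta)(0)-E_{\varepsilon'}(v+\zeta)-T'\ge v(0)-E_\varepsilon(v)-T-o(1)$$
as $\varepsilon\to0$, uniformly in $\varepsilon'$. Thus $G(\varepsilon)-T$, which is bounded above, has a finite limit.

Fixing a small $\varepsilon$ and a nearly optimal $v$ makes $v+\zeta$ nearly optimal for all small $\varepsilon'$. It satisfies $\|v+\zeta\|_2^2=O(T'/\varepsilon')$, which suffices because $s/c>1/2$.

*Step 2: a lower bound for $r\ge q$.* Fix a smooth radial $\chi$ with $1_{\{|t|\le1\}}\le\chi\le1_{\{|t|\le2\}}$. Suppose that $F=F_\varepsilon\in H^s$ is nonpositive on $\Gamma$ and $|F|_s=O(1)$. Suppose also that $F(t)=-(1+o(1))a|t|^q$ uniformly on $\Gamma\cap\{|t|\le2T^2\}$, where $0\le\log a=O(T)$. Put
$$v=F+V\chi(\cdot/T^2),\qquad V=T+\tfrac cq\log a-\log Z .$$
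The added term has seminorm $O(T^{1-2r})=o(1)$. On $\Gamma$, we have $\phi(v)\le e^{V+F}1_{\{|t|\le2T^2\}}+|F|$, and the first summand has integral at most $(1+o(1))/\varepsilon$. Hence
$$v(0)-E_\varepsilon(v)\ge T-1-\log Z+\tfrac cq\log a-\tfrac12|F|_s^2-\varepsilon\int_\Gamma|F|-o(1).\tag{5}$$

*Step 3: the case $r>q$.* If $q=2$, we restrict to radial functions, which loses nothing by concavity and rotation invariance. Since $H^s(\Gamma)\subset C^{q,\alpha}$ for some $\alpha>0$, we can define $a(F)=\lim_{\Gamma\ni t\to0}(F(0)-F(t))/|t|^q$. Let
$$m_*=\sup\Big\{\tfrac cq\log a(F)-\tfrac12|F|_s^2-\int_\Gamma|F|\ :\ F\in H^s,\ F(0)=0,\ F\le0\text{ on }\Gamma,\ a(F)>0\Big\}.$$
Put $\ell=\varepsilon^{-1/(r+c)}$ and note that $T+\frac cq\log\ell^{r-q}=\tau T$. Applying (5) to $\ell^rF(\cdot/\ell)$ gives
$$\liminf\,(G-\tau T)\ge m_*-1-\log Z.$$
These test functions have $L^2$ norm $O(\ell^s)=O(\varepsilon^{-s/(r+c)})$, as required.

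For the reverse inequality, let $v$ be optimal up to $o(1)$, with $v(0)\geq0$. Write $v=\ell^rF(\cdot/\ell)$, so that
$$E:=E_\varepsilon(v)=\tfrac12|F|_s^2+\ell^{-r}\int_\Gamma\phi(\ell^rF).$$
Then $\int_\Gamma\min\{F^2,|F|\}\le3E$. The Sobolev–Poincaré inequality on unit cubes gives $\|F\|_{L^\infty(\Gamma)}\le C(1+E)$, and hence $\|F\|_{H^s(\Gamma)}\le C(1+E)$.

Fix $\eta\in(0,\frac12)$. By Taylor's formula,
$$v(t)\ge v(0)-\ell^{r-q}a'|t|^q\ \text{ on }B,\qquad a'=\max\{a(F)+C(1+E)\ell^{-\alpha},\eta\}.$$
Put $W=\varepsilon\int_B\phi(v)\le E$. Integrating $\phi(v)\ge(1-\eta)e^v-C_\eta$ over $B$ yields
$$v(0)\le\tau T+\tfrac cq\log a'-\log Z+\log(W+o(1))+2\eta+o(1).$$
The right side is at most $\tau T+C\log(2+E)$, whereas $v(0)-E\ge\tau T-C$. Thus $E$ is bounded, and so is $G-\tau T$. Using $\log u\le u-1$, we get
$$G-\tau T\le\tfrac cq\log a'-\tfrac12|F|_s^2-\ell^{-r}\!\!\int_{\Gamma\cap\{|t|>1/\ell\}}\!\!\phi(\ell^rF)-1-\log Z+2\eta+o(1).$$

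Take a subsequence realizing $\limsup(G-\tau T)$ along which $F\to F_*$ weakly in $H^s(\Gamma)$, and hence locally in $C^q$. Fatou's lemma shows that $F_*\le0$ and that the integral term contributes at least $\int_\Gamma|F_*|$. Since $v(0)\ge0$, we have $F_*(0)=0$. The infimum of $|\cdot|_s$ over extensions from $\Gamma$ to $\mathbb R^c$ is a continuous seminorm on $H^s(\Gamma)$, so it is weakly lower semicontinuous. Letting $\eta\to0$ excludes $a(F_*)=0$ and gives $\limsup(G-\tau T)\le m_*-1-\log Z$.

*Step 4: the case $r=q$.* We use a logarithmic cutoff in the manner of Moser [14]. If $q=2$, let $P(t)=|t|^2$ and $\mathcal D=\Delta$. If $q=1$, let $P(t)=t$ and $\mathcal D=d/dt$. Define the constants $P_0=\mathcal DP$, $\varsigma=(2\pi)^{-c}|S^{c-1}|$, and $K=P_0^2/\varsigma$. Put
$$R=\varepsilon^{-1/(q+c)},\qquad R_0=2T^2,\qquad M=\log(R/R_0),\qquad a=\sqrt{cM/(qK)},$$
$$F(t)=-\frac aM\,P(t)\int_{R_0}^R\chi(t/u)\,\frac{du}u .$$
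Then $F=-aP$ on $\{|t|\le R_0\}$, $\varepsilon\int|F|=O(a/M)=o(1)$, and $\|F\|_2=O(R^s)$. Moreover,
$$\hat F(\xi)=-\frac aM|\xi|^{-q-c}j(\xi),\qquad j(\xi)=\int_{R_0|\xi|}^{R|\xi|}u^{q+c-1}\,\widehat{P\chi}(u\xi/|\xi|)\,du .$$

Let $j_0$ be the same integral over $(0,\infty)$. It is constant if $q=2$ and a multiple of $\operatorname{sign}\xi$ if $q=1$. For $1/R\le|\xi|\le1/R_0$, we have $j=j_0+O(R_0|\xi|+(R|\xi|)^{-1})$. Elsewhere, $j=O(\min\{R|\xi|,(R_0|\xi|)^{-1}\})$. Fourier inversion of $\mathcal DF(0)=-aP_0$ gives $\varsigma|j_0|=P_0$. Therefore $|F|_s^2=(1+o(1))Ka^2/M=c/q+o(1)$, and (5) yields
$$G\ge T-1-\log Z+\tfrac cq\log a-\tfrac c{2q}-o(1).\tag{6}$$

For the upper bound, let $\varrho\ge-\varepsilon$ be supported in $\Gamma$ with $\int\varrho=1$. Young's inequality for $\phi$ and for the square gives
$$G\le\tfrac12|\delta_0-\varrho|_{-s}^2+\int(\varepsilon+\varrho)\log(1+\varrho/\varepsilon)-1 .\tag{7}$$
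We take $\varrho=\varrho_1+\varrho_2$. Here $\varrho_1$ is the probability density on $B$ proportional to $e^{-a|t|^q}$, and $m_1=\int P\varrho_1\sim c/(qa)$. The second part is $\varrho_2=-m_1R^{-q-c}\varphi(\cdot/R)$, where $\varphi$ is a fixed bounded function of $|t|$ on $\Gamma\cap\{1\le|t|\le2\}$ with $\int\varphi=0$ and $\int P\varphi=1$. Note that $\|\varrho_2\|_\infty=o(\varepsilon)$.

All moments of $\delta_0-\varrho$ up to order $q$ vanish. Its Fourier transform is $O(m_1R|\xi|^{q+1})$ for $|\xi|\le1/R$ and $O(1)$ for $|\xi|\ge a^{1/q}$. In between, its modulus is
$$(m_1/P_0)\,|\xi|^q\big(1+O(|\xi|a^{-1/q}+(R|\xi|)^{-q})\big).$$
Hence $|\delta_0-\varrho|_{-s}^2=(1+o(1))m_1^2M/K=c/q+o(1)$. The integral in (7) equals
$$T+\int\varrho_1\log\varrho_1+o(1)=T+\tfrac cq\log a-\log Z-\tfrac cq+o(1).$$
So (7) matches (6). Since $M\sim T/(q+c)$, the lemma follows. ∎

The next lemma transfers the cross-section problem to $\Sigma$. Put $G_N=G((A/N)^{c/(2r)})$ and
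$$\Xi_l=\frac{\tau s}r+(1-\tau)\log(\pi_lb)+\frac{\tau s}r\log(\pi_lw).$$

**Lemma 3.** *With probability one, every sequence $h_N\in\mathbb H$ with $\int e^{h_N}=\hat n$ and $J(h_N)-J_*\to0$ satisfies $h_N-G_N\to\Xi_l$ in $L^1_{\rm loc}(\Sigma,\mathcal H^k)$.*

*Proof.* We write $h=h_N$. Fix $s'\in(d/2,s)$. Point masses form a bounded set in the Hilbert space $H^{-s'}$. The bounded differences inequality and the Borel–Cantelli lemma therefore give, with probability one,
$$\|\hat\mu-\mu_l\|_{H^{-s'}}=O(\sqrt{\log N/N}).\tag{8}$$
We work on this event.

Call a sequence $W=W_N$ on $\mathbb R^d$ *admissible* if $\|W\|_{H^s}=O(\sqrt{N\log N})$ and $\|W\|_2=O(N^{1/2-\delta})$ for some $\delta>0$. By interpolation, its norm in any $H^{s''}$ with $s''<s$ is $O(N^{1/2-\delta'})$ for some $\delta'>0$. Let $\chi$ be a fixed smooth function, bounded together with all its derivatives. Then $\chi W$ is admissible. Since the commutator $[D,\chi]$ is a pseudodifferential operator of order $s-1$, we have
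$$\int W\,d(\hat\mu-\mu_l)\to0,\qquad\|D(\chi W)-\chi DW\|_2=O(N^{1/2-\delta'}).\tag{9}$$

*Step 1: the minimal extension $U$ of $h$ is admissible.* From $J(h)\le C$ and (2), we get
$$[h]^2=O(N\log N),\qquad|\sup h|=O(\log N),\qquad\int(\sup h-h)\,d\hat\mu=O(\log N).$$
Since $\|\sup h-h\|_{\mathbb H}\le C[h]$, (8) lets us replace $\hat\mu$ by $\mu_l$ in the last bound. Then (B1) gives $\|h\|_{L^1(\mathcal X)}=O(\log N)$. Also $\|h\|_{\mathbb H}=O(\sqrt{N\log N})$. By the Gagliardo–Nirenberg inequality, $\|h\|_{H^{s-u}(\mathcal X)}=O(N^{1/2-\delta})$ for each small $u>0$, with $\delta=\delta(u)>0$.

We have $U=D^{-2}\sigma$ for a distribution $\sigma\in H^{-s}$ supported in $\mathcal X$. For every real $u$, the map $\sigma\mapsto(D^{-2}\sigma)|_{\mathcal X}$ is bounded from the elements of $H^{-s-u}$ supported in $\mathcal X$ to $H^{s-u}(\mathcal X)$. For $u=0$, it is the Riesz isomorphism. Both families are interpolation scales because $\mathcal X$ is a Lipschitz domain [15].

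Šneĭberg's theorem [16] states that an operator between complex interpolation scales that is invertible at one interior parameter is invertible at all nearby parameters. Thus $\|U\|_2\le C\|h\|_{H^{s-u}(\mathcal X)}$ for a small $u>0$, and $U$ is admissible.

Let $\chi_0\in C_c^\infty$ equal $1$ near $\mathcal X$. Then $\langle h,1\rangle_{\mathbb H}=\int U\,D^2\chi_0=O(\|U\|_2)$, so
$$[h]^2=\|DU\|_2^2-o(N).\tag{10}$$

*Step 2: rescaling.* For $v\in H^s(\mathbb R^c)$, put
$$\mathcal E_\beta(v)=\frac A{2N}|v|_s^2+\beta\int_\Gamma\phi(v),\qquad X(v)=v(0)-G_N.$$
Substitute $v=\tilde v(\cdot/\ell_0)$ with $\ell_0^{2r}=A/(N\omega)$, and apply Lemma 2 with $\varepsilon=\beta\ell_0^c/\omega$. Locally uniformly in $\beta,\omega>0$, this gives
$$\sup_v\{\omega X(v)-\mathcal E_\beta(v)\}=S(\beta,\omega)+o(1),\qquad S(\beta,\omega)=\tau\omega\log(\omega^{s/r}/\beta).\tag{11}$$

Fix $x_0\in\Sigma$ and a small $\eta>0$. Set $\beta=(\pi_lb)(x_0)$ and $\omega_0=(\pi_lw)(x_0)$. Below, $C$ does not depend on $\eta$ and is uniform for $x_0$ in compact subsets of $\Sigma$.

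Lemma 2 provides $v^*=v^*_N$ that attains (11) at $(\beta,\omega_0)$ up to $\eta$, with $\|v^*\|_2=O(N^{1/2-\delta})$. Comparing with (11) at $(\beta,2\omega_0)$ shows that
$$|X(v^*)|+\mathcal E_\beta(v^*)\le C.\tag{12}$$

*Step 3: a local competitor.* Choose orthogonal coordinates $x=(y,z)\in\mathbb R^k\times\mathbb R^c$ with the $y$-plane parallel to the tangent space of $\Sigma$ at $x_0$. Near $x_0$, $\Sigma$ is a graph $z=\psi(y)$, where $\psi$ has bounded derivatives and $|\nabla\psi|\le\eta$ on $\mathbb R^k$. Put $t=z-\psi(y)$. In a sufficiently small box around $x_0$ in the variables $(y,t)$, we have $\mathcal X=\{t\in\Gamma\}$ and
$$\mu_l=b_l\,dy\,dt+\omega(y)\,dy\,\delta_0(dt),\qquad|b_l-\beta|\le\eta\beta,\quad|\omega-\omega_0|\le\eta,\quad|\Xi_l-\Xi_l(x_0)|\le\eta.$$
Let $\chi=\chi_1(y)^2\chi_2(t)$ be supported in this box, with smooth $\chi_i\in[0,1]$ and $\chi_2(0)=1$. If $k=0$, the variable $y$ is absent.

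We need the estimate
$$\big\|D\big(\chi_1(y)v(z-\psi(y))\big)\big\|_2^2\le(1+C\eta)A\|\chi_1\|_2^2\,|v|_s^2+C'\|v\|_2^2,\tag{13}$$
where $C'$ may depend on $\chi_1$, $\psi$, and $\eta$. To see it, take the Fourier transform in $z$, which gives $\hat v(\xi_z)\,\chi_1e^{-i\xi_z\cdot\psi}$. For an integer $j\ge s$,
$$\|\nabla_y^j(\chi_1e^{-i\xi_z\cdot\psi})\|_2\le\|\chi_1\|_2\,(2\eta|\xi_z|+C')^j.$$
Plancherel's theorem in $y$, the bound $(\kappa^2+|\xi|^2)^{1/2}\le\kappa+|\xi_y|+|\xi_z|$, and Minkowski's inequality then give (13).

Put $V=U-\chi_0\log\beta$ and $V^*=\chi_3(y)v^*(t)$, where $\chi_3\in C_c^\infty$ equals $1$ on the support of $\chi_1$. Both are admissible, by Step 1, (12), and (13). Compare $h=\log\beta+V$ on $\mathcal X$ with
$$h'=\log\beta+(1-\chi)V+\chi V^*.$$
We have $J(h)\le J(h')+o(1)$. By (9), (10), and the pointwise convexity of the square and the exponential, this implies $I(V)\le I(V^*)+o(1)$, where
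$$I(W)=\frac1{2N}\int\chi|DW|^2+\int_{\mathcal X}\chi\big[\beta\phi(W)+(\beta-b_l)W\big]-\int\chi_1^2\,\omega\,\big(W|_{t=0}-G_N\big)\,dy .$$

*Step 4: slicing.* Note that $|(\beta-b_l)W|\le\eta\beta(\phi(W)+1)$. Using $\chi\le\chi_1^2$ with (9), (12), and (13), we obtain
$$I(V^*)\le\big(-S(\beta,\omega_0)+C\eta\big)\int\chi_1^2\,dy+o(1).\tag{14}$$

For a lower bound on $I(V)$, put $v_y(t)=\chi_2(t)V(y,\psi(y)+t)$. Since $\chi\ge(\chi_1\chi_2)^2$, we have by (9)
$$\int\chi|DV|^2\ge\|D(\chi_1\chi_2V)\|_2^2-o(N)\ge A\int\chi_1^2\,|v_y|_s^2\,dy-o(N).$$
The last step uses $\kappa^2+|\xi|^2\ge|\xi_z|^2$. Also $\phi(\chi_2V)\le\chi_2\phi(V)$ by convexity. Therefore
$$I(V)\ge\int\chi_1^2\big[\mathcal E_{(1-\eta)\beta}(v_y)-\omega(y)X(v_y)-C\eta\big]dy-o(1).$$

Apply (11) at the two points $((1-\eta)\beta,\ \omega_0\pm\sqrt\eta)$ and expand $S$. With $X_0=\partial_\omega S(\beta,\omega_0)$, the bracket is at least
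$$-S(\beta,\omega_0)+\tfrac12\sqrt\eta\,|X(v_y)-X_0|-C\eta-o(1),$$
uniformly in $y$. Here $X(v_y)-X_0=h(y,\psi(y))-G_N-\Xi_l(x_0)$. Combining this with (14) gives
$$\limsup_N\int\chi_1^2\,\big|(h-G_N-\Xi_l)(y,\psi(y))\big|\,dy\le C\sqrt\eta\int\chi_1^2\,dy .$$
Cover a compact subset of $\Sigma$ by finitely many such boxes, choosing the functions $\chi_1^2$ to form a partition of unity on it. Summing and letting $\eta\to0$ proves the lemma. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $\eta=\eta_N\to0$ slowly, and then Lemma 3. For every $\delta>0$, the posterior probability of
$$|\log(\hat np_f(x))-G_N-\Xi_l(x)|>\delta$$
tends to zero in $\mu$-measure on $\Sigma$. It remains to pass from posterior probabilities to posterior moments.

Let $\mathcal T$ be a Gamma$(N_l,1)$ variable independent of $f$, and put $u=\log(\mathcal Tp_f/N)$. Then $u=f+a$, where $(f,a)$ has law proportional to
$$\exp\Big(-N\int e^{f+a}+N\int(f+a)\,d\hat\mu\Big)\,\Pi(df)\,da .$$
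This law is log-concave, so $u(x)$ has a log-concave law on $\mathbb R$ [17]. For a log-concave variable $Y$ with $p=\Pr(|Y|\le\delta)>\frac12$, Borell's lemma [17] gives $\Pr(|Y|>j\delta)\le((1-p)/p)^{(j+1)/2}$ for $j\ge1$. Hence, if log-concave variables tend to zero in probability, all their exponential moments tend to one.

Since $\mathcal T/N_l\to1$ in probability, this applies to $u(x)-G_N-\Xi_l(x)$. Its first two exponential moments are determined by
$$\mathbb Ee^{u(x)}=\frac{N_l}Np_{\mathrm E},\qquad\mathbb Ee^{2u(x)}=\frac{N_l(N_l+1)}{N^2}(p_{\mathrm E}^2+p_\sigma^2).$$
Thus $N_lp_{\mathrm E}/(Ne^{G_N+\Xi_l})\to1$ and $p_\sigma/p_{\mathrm E}\to0$ in $\mu$-measure on $\Sigma$.

By Lemma 2, $Ne^{G_N}$ is asymptotic to a constant times $N^\gamma(\log N)^\iota$. Since $\tau s/r=\gamma+\tau-1$, this proves (4). The pseudo-counts tend to infinity, so the limits of the Dirichlet mean and covariance follow. ∎

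With two levels, Theorem 1 says that the DLGP raises the true odds to the power $\gamma$. In general, it underestimates the least probable level unless $\boldsymbol\pi(x)$ is uniform. At a repeated input with non-uniform $\boldsymbol\pi(x)$, Chebyshev's inequality shows that an equal-tailed credible interval for that level almost surely excludes the truth for all large $N$.

### 4.2 Inconsistency under the Gaussian Kernel with Hyper-priors

The experiment in [1] uses the Gaussian kernel $\theta_1\exp(-\theta_2|x-x'|^2)$. Each level has its own independent standard half-normal hyper-parameters $\theta_1,\theta_2$. In this subsection, $\Pi$ is the resulting hierarchical prior, and (B1)–(B3) are not assumed.

**Theorem 2.** *Suppose that $\mu(\Sigma)>0$ for a compact $\Sigma\subset\mathcal X$ whose $u$-neighborhood has volume $O(u^c)$ as $u\to0$, for some real $c>0$. Let $\boldsymbol\pi$ be constant with $\pi_1>\pi_2>0$. Take $\lambda=0$ and $\boldsymbol\alpha_{\rm prior}=(a_0,\dots,a_0)$. Then the inputs $x$ at which $\hat{\boldsymbol\pi}_{\mathrm E}(x)$ fails to converge to $\boldsymbol\pi$ in probability form a set of positive $\mu$-measure.*

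*Proof.* The inputs of each level are i.i.d. from $\mu$. Let $p_n$ be the posterior mean density after $n$ such inputs, and put
$$M_n=\int\prod_{i\le n}p_f(x_i)\,\Pi(df)=\prod_{j<n}p_j(x_{j+1}).$$

*Step 1: $M_n$ is large.* Put $\delta=1/((c+1)(2d+4))$, $u=n^{-\delta}$, and
$$f_n(x)=\log\big(1+u^{-c}(1-\operatorname{dist}(x,\Sigma)/u)^+\big).$$
Then $f_n\ge0$ everywhere and $f_n\ge c\delta\log n$ on $\Sigma$. Both $\int_{\mathcal X}e^{f_n}$ and $\|f_n\|_1$ are bounded, and $f_n$ is $u^{-c-1}$-Lipschitz.

Let $R=Cu^{-c-1}$ with $C$ large. The event $\theta\in[\frac12,1]\times[R^2,2R^2]$ has prior probability at least $e^{-CR^4}$. For these $\theta$, the convolution of $f_n$ with the normalized kernel is within $1$ of $f_n$ and has reproducing kernel norm $O(R^d)$. By [7, Lemma 4.6], $-\log\Pi(\|f\|_\infty\le1\mid\theta)=O(R^d\log^{d+1}R)$. The Cameron–Martin bound therefore gives $\Pi(\|f-f_n\|_\infty\le2)\ge e^{-Cn}$. Hence, for all data,
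$$\log M_n\ge c\delta\,\#\{i\le n:x_i\in\Sigma\}\log n-Cn.\tag{15}$$

*Step 2: $p_n\le(n+2)^C$.* We have $Q:=\sup p_f\le C(1+\|\nabla f\|_\infty)^d$. Given $\theta$, the norm $\|f\|_{H^{d+1}(\mathcal X)}$ has second moment at most $C\theta_1(1+\theta_2)^{d+1}$. Sobolev embedding and Gaussian moment comparison give $\int Q^jd\Pi\le(j+1)^{Cj}$. For $n\ge1$, Jensen's inequality and (15) then give
$$p_n\le\Big(M_n^{-1}\int Q^{2n}d\Pi\Big)^{1/n}\le(n+2)^C.$$

*Step 3: consistency would make $M_n$ small.* Suppose that $\hat{\boldsymbol\pi}_{\mathrm E}(x)\to\boldsymbol\pi$ in probability at $x$. This remains true with a Poisson sample size of mean $t\to\infty$, which makes the levels independent. Let $n_t$ be Poisson with mean $t$, and put $Y_t=\log(a_0+n_tp_{n_t}(x))$. For independent copies,
$$Y_{\pi_1t}-Y'_{\pi_2t}\to\log(\pi_1/\pi_2)\quad\text{in probability}.$$
By independence, $Y_t$ concentrates at a median $\operatorname{med}(t)$, and $\operatorname{med}(\pi_1t)-\operatorname{med}(\pi_2t)\to\log(\pi_1/\pi_2)$. The medians are locally bounded by Step 2, so iteration gives $\operatorname{med}(t)\sim\log t$. Consequently, $\log^+p_{n_t}(x)=o(\log t)$ in probability.

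Suppose that this holds for $\mu$-almost every $x$, and put $e_j=\mathbb E\int\log^+p_j\,d\mu$. Step 2 and dominated convergence give $\sum_j\Pr(n_t=j)\,e_j=o(\log t)$. For $j<n$, Markov's inequality for a Gamma variable gives $\int_0^{2n}\Pr(n_t=j)\,dt\ge\frac12$. Integrating over $t\in[0,2n]$, we obtain
$$\mathbb E\log M_n\le\sum_{j<n}e_j=o(n\log n).$$
This contradicts (15), since $\mu(\Sigma)>0$. ∎

## 5 Example

### 5.1 Setup

In [1], the inputs are drawn from an equal mixture of $\mathcal N((1,5)^\top,\operatorname{diag}(2,10))$ and $\mathcal N((5,1)^\top,\operatorname{diag}(10,2))$ and are then clipped to $\mathcal X=[0,10]^2$. The boundary has probability
$$1-\Pr(0\le\mathcal N(1,2)\le10)\,\Pr(0\le\mathcal N(5,10)\le10)\approx0.33 .$$
Theorem 2 applies to this distribution with $\Sigma=\partial\mathcal X$. If $\boldsymbol\pi$ is continuous and positive, Theorem 1 applies to each open edge with $c=q=1$. The atoms at the corners lie outside $O$ and are allowed.

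### 5.2 Result

Table 1 evaluates (1) in dimension two for a system with two levels and a true failure probability of 1%.

**Table 1.** The exponent $\gamma$ and, in parentheses, the limit of the reported failure probability.

| Singular set | $\nu=1/2$ | $\nu=3/2$ | $\nu=5/2$ |
|---|---|---|---|
| Clipped edge | 3/2 (0.10%) | 4/3 (0.22%) | 5/4 (0.32%) |
| Interior curve | 3/2 (0.10%) | 5/4 (0.32%) | 19/16 (0.42%) |
| Repeated interior input | 3 (0.0001%) | 5/3 (0.047%) | 13/9 (0.13%) |

Smoother kernels reduce the distortion, but it persists for every finite $\nu$. These values are limits for the continuum model. The computation in [1] approximates that model on a fixed grid, where a ridge cannot become narrower than one cell. Our theorems do not describe that approximation or the finite-sample results reported there.

## 6 Conclusion

We determined the limit of the DLGP on repeated, clipped, and other smooth lower-dimensional sets of inputs. With a Matérn kernel, the pseudo-count of a level grows like the $\gamma$-th power of its number of observations. The reported probabilities are therefore a sharpened version of the true ones, and a bounded conservativeness parameter does not correct them. The hierarchical Gaussian prior of [1] is also inconsistent under such inputs. Two questions remain open: the exact limit under hyper-priors, and the exponent at points where singular sets of different dimensions meet.
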